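\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{cite}

\def\N{\mathcal{N}}
\def\U{\mathcal{U}}
\def\Ov{\mathcal{O}}
\def\W{\mathcal{W}}
\def\R{\mathbb{R}}
\def\Prob{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Joint Large Deviations of GPS\\ with Any Number of Independent Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability of large backlogs under Generalized Processor Sharing (GPS) is governed by an optimal control problem, which has been solved for two flows. In this paper, we solve it for any number $N$ of flows and for the entire vector of backlogs. We assume that the arrival and service processes are mutually independent, have stationary increments, and satisfy a standard light-tailed sample-path large deviation principle. The joint rate function is then the minimum of finitely many finite-dimensional convex programs, built from max-min fair allocations. This holds over a finite horizon at every load, and in steady state for the underloaded flows at every non-critical load. The key is a deterministic rearrangement theorem: any backlog vector that a fluid link reaches from the empty state can also be reached, with inputs that are no more variable, in at most $N+1$ constant-rate phases during which no backlog decreases.
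\end{abstract}

%%%%%%%%
\section{Introduction}
\label{sec:intro}

Generalized Processor Sharing (GPS) \cite{ParGal93} is the fluid model behind fair packet schedulers. It divides the capacity of a link among the backlogged flows in proportion to fixed weights. Since the share of one flow depends on which other flows are backlogged, the queues are coupled, and a burst can affect the other flows long after it has arrived.

Burchard and Liebeherr \cite{BL18} described this coupling in terms of max-min fairness. Let $\bar y(x,c)$ be the vector of unmet demands when a resource $c$ is divided in a max-min fair manner among requests $x$. They showed that the vector of backlogs satisfies
\begin{align}
\label{eq:BL}
B(t)=\bar y\bigl(B(s)+A(s,t),\,C(s,t)\bigr)
\end{align}
on any interval where the arrivals $A$ are concave and the service $C$ is convex. Scenarios of this form determine the worst-case service of a flow under concave envelopes. They also pointed out that Eq.~\eqref{eq:BL} fails for general inputs, where flows may alternate between being idle and being backlogged.

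For random traffic, the counterpart of the worst case is the most likely way to build up a large backlog. It determines the exponential decay rate of overflow probabilities, on which buffer dimensioning and statistical admission control are based. For two flows, exact decay rates are known \cite{Zhang97,OConnell98,BPT99,Massoulie99}. For more flows, Zhang \cite{Zhang98} obtained upper and lower bounds for the backlog of a single flow, which need not agree. The large deviations of the sample paths are understood for any number of flows \cite{DR98,AD99,Massoulie99}. They express the decay rates as an infimum over all trajectories of the backlog vector, which may visit the $2^N$ faces of the orthant in any order and any number of times. This is a real obstacle: for reflected Brownian motion, the corresponding problem can have optimal paths that spiral around the boundary already in dimension three \cite{LH13}. To our knowledge, the literature contains no finite-dimensional expression for the joint rate function of GPS with three or more flows.

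In this paper, we give such an expression for independent light-tailed inputs (Assumption~\ref{ass:input} below). Our results are as follows:
\begin{itemize}
\item The joint rate function of the backlogs is a minimum over \emph{staircases}. In a staircase, flows become backlogged one after another, and in each phase the backlogs grow at the rate $\bar y$ of a single max-min fair allocation.
\item If the rate functions of the inputs are strictly convex, then every optimal path is a staircase.
\item The link may have random capacity and may be overloaded. Only critical loads are excluded, and only in steady state.
\item The same rate function applies to packet schedulers whose deviation from fairness is bounded.
\end{itemize}
Thus, at the scale of large deviations, $N$ terms of the form~\eqref{eq:BL} account for all trajectories. We obtain this from a rearrangement theorem that involves no probabilities. Examples show that $N/2$ phases can be necessary, and that independence cannot be dropped.

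Sec.~\ref{sec:main} states the main result, Theorem~\ref{thm:LDP}. Sec.~\ref{sec:paths} collects properties of staircases and of the GPS dynamics. The rearrangement theorem is proved in Sec.~\ref{sec:rearr}, and the main result in Sec.~\ref{sec:proof}. Sec.~\ref{sec:overflow} derives overflow probabilities and presents the examples. Sec.~\ref{sec:concl} offers conclusions.

%%%%%%%%
\section{Statement of the main result}
\label{sec:main}

A finite set $\N$ of flows with weights $\phi_j>0$ shares a link. We write $\phi(K)=\sum_{j\in K}\phi_j$, and likewise for other vectors. The arrivals $A_j$, the departures $D_j$, and the service process $C$ are nondecreasing, left-continuous, and vanish at time zero. We assume that $C$ is continuous. Increments are written as $C(s,t)=C(t)-C(s)$, and the backlog of flow $j$ is $B_j=A_j-D_j\ge 0$. The link is \emph{workconserving} if $\sum_jD_j(s,t)\le C(s,t)$, with equality whenever the total backlog is positive throughout $(s,t)$.

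\begin{definition}
\label{def:fair}
A workconserving scheduler is \emph{fair with tolerance} $\eta\ge0$ if
\begin{align}
\label{eq:fair}
\frac{D_i(s,t)}{\phi_i}\ge\frac{D_j(s,t)}{\phi_j}-\eta\quad\text{for all } j\in\N
\end{align}
whenever $B_i>\eta$ throughout $(s,t)$. \emph{GPS} is the case $\eta=0$.
\end{definition}

For bounded packet sizes, the definition covers Deficit Round Robin \cite{SV96}. It also covers Weighted Fair Queueing at a constant-rate link, whose departures stay within a bounded distance of those of GPS \cite{ParGal93}.

A sequence $(Y_n)$ satisfies the \emph{large deviation principle} (LDP) with rate function $J$ if
\begin{align*}
\limsup_{n\to\infty}\tfrac1n\log\Prob(Y_n\in F)\le-\inf_FJ\,,\qquad
\liminf_{n\to\infty}\tfrac1n\log\Prob(Y_n\in G)\ge-\inf_GJ
\end{align*}
for all closed sets $F$ and open sets $G$. The rate function is \emph{good} if the sets $\{J\le a\}$ are compact.

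\begin{assumption}
\label{ass:input}
The processes $(A_j)_{j\in\N}$ and $C$ are mutually independent, and their increments are stationary under integer time shifts. For each of these processes $X$ there is a convex, lower semicontinuous function $I_X:[0,\infty)\to[0,\infty]$ that vanishes at exactly one point $\rho_X$ and satisfies $I_X(x)/x\to\infty$ as $x\to\infty$. For every integer $T\ge1$, the linear interpolation of the points $(k/n,X(k)/n)$ satisfies the LDP in the uniform norm on $[0,T]$. Its good rate function equals $\int_0^TI_X(\dot w)\,dt$ for absolutely continuous nondecreasing $w$ with $w(0)=0$, and $+\infty$ otherwise.
\end{assumption}

We abbreviate $I_j=I_{A_j}$ and $\rho_j=\rho_{A_j}$. Assumptions of this type are customary in the work cited above. They hold for constant-rate processes, for i.i.d.\ increments with all exponential moments \cite[Sec.~5.1]{DZ}, and for many Markov-modulated and mixing processes \cite{DZajic}.

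To include overloaded links, we fix a possibly empty set $\Ov\subset\N$ of \emph{saturated} flows, which count as backlogged at all times. Let $\U=\N\setminus\Ov$ and $N=|\U|$. A \emph{rate vector} $z=(x,c)$ consists of arrival rates $x_j\ge0$ for $j\in\U$ and a service rate $c\ge0$. Its cost is
\begin{align*}
I(z):=\sum_{j\in\U}I_j(x_j)+I_C(c)\,.
\end{align*}
Consider the max-min fair allocation of $c$ where each $j\in\U$ requests $x_j$ and each saturated flow requests $+\infty$. As in \cite[Sec.~III]{BL18}, the fair share and the unmet demands are
\begin{align}
\label{eq:unmet}
f(z):=\max_{M\subset\U}\frac{c-x(M)}{\phi(\N\setminus M)}\,,\qquad
\bar y_j(z):=[x_j-\phi_jf(z)]_+\,,\quad j\in\U\,.
\end{align}
For $M=\N$, the fraction is read as $+\infty$ if $x(\N)\le c$ and as $-\infty$ otherwise.

For $K\subset\U$ with $K\cup\Ov\ne\emptyset$, set
\begin{align*}
v_K(z)&:=\frac{c-x(\U\setminus K)}{\phi(K\cup\Ov)}\,,\\
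P_K&:=\bigl\{z\ \big\vert\ x_j\ge\phi_jv_K(z)\text{ for }j\in K,\ \ x_j\le\phi_jv_K(z)\text{ for }j\in\U\setminus K\bigr\}\,.
\end{align*}
If $\Ov=\emptyset$, set $P_\emptyset:=\{z\mid x(\U)\le c\}$. Each $P_K$ is a closed convex cone of rate vectors.

\begin{definition}
\label{def:stair}
A \emph{staircase} consists of a chain $\emptyset=K_0\subset K_1\subset\dots\subset K_N=\U$ with $|K_k|=k$, together with durations $\tau_k\ge0$ and rate vectors $z^k\in P_{K_k}$ for the \emph{phases} $k=0,\dots,N$. Its \emph{length}, \emph{endpoint}, and \emph{cost} are, respectively,
\begin{align*}
\sum_k\tau_k\,,\qquad\sum_k\tau_k\,\bar y(z^k)\,,\qquad\sum_k\tau_k\,I(z^k)\,,
\end{align*}
with the convention $0\cdot\infty=0$.
\end{definition}

Let $f^*$ be the fair share for the mean rates $(\rho_j)_{j\in\N}$ and $\rho_C$, with no saturated flows. We call flow $j$ \emph{underloaded} if $\rho_j<\phi_jf^*$, and \emph{overloaded} if $\rho_j>\phi_jf^*$. The load is \emph{non-critical} if $\rho(\N)\ne\rho_C$ and every flow is of one of these two types. In particular, if $\rho(\N)<\rho_C$, then the load is non-critical and all flows are underloaded.

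\begin{theorem}[Joint rate function]
\label{thm:LDP}
Consider a scheduler as in Definition~\ref{def:fair} whose inputs satisfy Assumption~\ref{ass:input}.
\begin{itemize}
\item[(a)] Let $\Ov=\emptyset$. At every load, $B(n)/n$ satisfies the LDP with the good rate function
\begin{align*}
J^{\rm fin}(b):=\min\bigl\{\text{cost of a staircase of length $1$ with endpoint $b$}\bigr\}\,.
\end{align*}
\item[(b)] Suppose that the load is non-critical, and let $\Ov$ be the set of overloaded flows. Write $B_\U=(B_j)_{j\in\U}$. For any integers $t_n$ with $t_n/n\to\infty$, the sequence $B_\U(t_n)/n$ satisfies the LDP with the good rate function
\begin{align}
\label{eq:J}
J(b):=\min\bigl\{\text{cost of a staircase with endpoint $b$}\bigr\}\,.
\end{align}
So does $B^*/n$, where $B^*$ is any limit in distribution of $B_\U(t)$ along integer times tending to infinity. Moreover,
\begin{align}
\label{eq:dual}
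J(b)=\min_{K_1\subset\dots\subset K_N}\ \sup\bigl\{\theta\cdot b\ \big\vert\ \theta\in\Gamma_{K_1}\cap\dots\cap\Gamma_{K_N}\bigr\}\,,
\end{align}
where the minimum ranges over the chains of Definition~\ref{def:stair}, and
\begin{align*}
\Gamma_K:=\bigl\{\theta\in\R^\U\ \big\vert\ \theta\cdot\bar y(z)\le I(z)\text{ for all }z\in P_K\bigr\}\,.
\end{align*}
\end{itemize}
\end{theorem}

A minimum over the empty set is $+\infty$. We refer to $B^*$ as a \emph{steady-state backlog}; such limits exist by Lemma~\ref{lem:apriori}. We will see that $\bar y$ is linear on each $P_K$. For a fixed chain, Eq.~\eqref{eq:J} is therefore a convex program with linear constraints in the variables $\tau_k$ and $\tau_kz^k$. The only combinatorial choice is the order in which the flows become backlogged.

%%%%%%%%
\section{Max-min fairness and GPS paths}
\label{sec:paths}

This section and the next are deterministic, and $\Ov\subset\N$ is arbitrary. A \emph{GPS path} on $[0,T]$ consists of continuous inputs $(A_j)_{j\in\U}$ and $C$, departures $(D_j)_{j\in\N}$, and backlogs $B_j=B_j(0)+A_j-D_j\ge0$ for $j\in\U$, which satisfy Definition~\ref{def:fair} with $\eta=0$ when the flows in $\Ov$ count as backlogged. Note that an initial backlog is allowed. We write
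\begin{align*}
K(t):=\{j\in\U\mid B_j(t)>0\}\,.
\end{align*}

If the inputs are absolutely continuous, then so are the departures. We denote their rates by $z(t)=(x(t),c(t))$ and $d_j(t)$. At almost every $t$, a flow with $B_j(t)=0$ has $\dot B_j(t)=0$. Hence, if $K=K(t)$ satisfies $K\cup\Ov\neq\emptyset$, then
\begin{align}
\label{eq:rates}
d_j=\phi_jv_K(z)\ \text{ for }j\in K\cup\Ov\,,\qquad
d_j=x_j\le\phi_jv_K(z)\ \text{ for }j\in\U\setminus K\,.
\end{align}
Otherwise, $d=x$ and $x(\U)\le c$. In particular, on a path whose backlogs are all nondecreasing, $z(t)\in P_{K(t)}$ for almost every $t$. The first lemma provides a converse.

\begin{lemma}
\label{lem:cones}
The cones $P_K$ cover all rate vectors. On $P_K$, the unmet demand is the linear function given by $\bar y_j=x_j-\phi_jv_K(z)$ for $j\in K$ and $\bar y_j=0$ for $j\notin K$. If the phases of a staircase are applied in order to an empty link, then they generate a GPS path whose final backlog is the endpoint of the staircase.
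\end{lemma}

\begin{proof}
The max-min fair allocation is characterized by three properties \cite[Sec.~III]{BL18}: no flow receives more than its request, all of $c$ is used unless all requests are met, and each flow with unmet demand has the largest allocation per unit weight. If $\Ov=\emptyset$ and $z\in P_\emptyset$, all requests are met. In all other cases, $v_K\ge0$ on $P_K$, and the allocation in Eq.~\eqref{eq:rates} has the three properties. This gives the formula for $\bar y$. An arbitrary $z$ lies in $P_K$ for $K=\{j\mid\bar y_j(z)>0\}$.

In phase $k$ of a staircase, serve the flows according to this allocation. Since the chain is increasing, only flows in $K_k\cup\Ov$ can be backlogged during that phase. If there are such flows, then they have the largest rate per unit weight, and the full capacity is used.
\end{proof}

Below, $|\cdot|$ is the maximum norm.

\begin{lemma}
\label{lem:compact}
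Consider a sequence of staircases $(\tau^n_k,z^{k,n})$ of bounded length with
\begin{align*}
\omega(R):=\sup_n\sum_k\tau_k^n\bigl[|z^{k,n}|-R\bigr]_+\to0\quad\text{as }R\to\infty\,.
\end{align*}
Then there are a staircase $(\tau_k,z^k)$ and a subsequence with the same chain, along which $\tau_k^n\to\tau_k$ for all $k$, $z^{k,n}\to z^k$ whenever $\tau_k>0$, and the endpoints converge to the endpoint of $(\tau_k,z^k)$. For every lower semicontinuous $\Psi\ge0$, we have $\sum_k\tau_k\Psi(z^k)\le\liminf\sum_k\tau^n_k\Psi(z^{k,n})$ along the subsequence.
\end{lemma}

\begin{proof}
Pass to a subsequence with a fixed chain and convergent durations. For every $R$, we have $\tau_k^n|z^{k,n}|\le R\tau_k^n+\omega(R)$. If $\tau_k>0$, then the $z^{k,n}$ are bounded, and a further subsequence converges in $P_{K_k}$. If $\tau_k=0$, then $\tau_k^nz^{k,n}\to0$, and we set $z^k=0$. The endpoints converge because $\bar y$ is linear on each cone. The last claim holds term by term.
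\end{proof}

We also need that the backlog depends continuously on the inputs. For GPS, this is due to Dupuis and Ramanan \cite{DR98}. We include a short proof that allows for a tolerance. Part~(c) is from \cite[Sec.~VI]{BL18}.

\begin{lemma}
\label{lem:cont}
\leavevmode
\begin{itemize}
\item[(a)] A GPS path is determined by its inputs and its initial backlog.
\item[(b)] Consider a sequence of scenarios on $[0,T]$ that satisfy Definition~\ref{def:fair} with tolerances $\eta_n\to0$, where the flows in $\Ov$ are saturated or have backlog above $\eta_n$ throughout. Suppose that the initial backlogs of the flows in $\U$ are bounded, and that the inputs converge uniformly to continuous functions. Then a subsequence converges uniformly to a GPS path with the limiting inputs.
\item[(c)] Piecewise linear inputs generate a piecewise linear GPS path.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $D$ and $D'$ be the departures of two such paths, and set $u_j=(D_j'-D_j)/\phi_j$. Wherever $\sum_j\phi_ju_j>0$, the first link is backlogged, so this sum cannot increase. By symmetry, it vanishes identically.

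Suppose that $g:=\max_ju_j-\min_ju_j$ is positive at time $t$. Then the maximum is positive and the minimum is negative. Near $t$, the function $g$ is the maximum of $u_i-u_k$ over the pairs with $u_i(t)>0>u_k(t)$. For such a pair, flow $i$ is backlogged on the first path and flow $k$ on the second. Applying Eq.~\eqref{eq:fair} to both paths shows that $u_i-u_k$ is nonincreasing near $t$. Thus $g$ is continuous, and locally nonincreasing wherever it is positive. Since $g(0)=0$, it vanishes identically, and so does $u$.

(b) The departures are equicontinuous, because their increments are bounded by those of the service processes. Along a subsequence, the initial backlogs converge, and the departures and backlogs converge uniformly. If a limiting backlog, or the limiting total backlog, is positive on a compact interval, then it exceeds $\eta_n$ there in the $n$-th scenario for large $n$. Hence Eq.~\eqref{eq:fair} and the workconserving property pass to the limit on such intervals. They extend to open intervals by continuity.

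(c) While the input rates are constant, use the max-min fair allocation of $c$ where backlogged flows request $+\infty$ and the others request their arrival rates. This allocation remains valid until a backlog drops to zero. That flow then lowers its request, which does not lower the fair share. So all empty flows stay empty until the input rates change, and each linear piece of the inputs is divided at most $N$ times.
\end{proof}

%%%%%%%%
\section{Rearrangement of the inputs}
\label{sec:rearr}

For integrable functions $x,\tilde x\ge0$ on $[0,T]$, we say that $\tilde x$ is \emph{majorized} by $x$ if
\begin{align*}
\int_0^T\psi(\tilde x(t))\,dt\le\int_0^T\psi(x(t))\,dt
\end{align*}
for every convex, lower semicontinuous $\psi:[0,\infty)\to[0,\infty]$. This is the order of Hardy, Littlewood, and P\'olya \cite{HLP}. It implies that the two functions have the same integral: take $\psi(x)=x$, and then $\psi(x)=[R-x]_+$ with $R\to\infty$.

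\begin{theorem}[Rearrangement]
\label{thm:rearr}
Consider a GPS path on $[0,T]$ with absolutely continuous inputs and $B(0)=0$. There is a staircase of length $T$ with endpoint $B(T)$ in which each arrival rate and the service rate, as functions of time, are majorized by the corresponding rate of the given path. The staircase can be chosen so that
\begin{align}
\label{eq:extra}
v_{K_l}(z^l)\le v_{K_k}(z^k)\qquad\text{and}\qquad x_j^l=x_j^k\ \text{ for }j\in K_k
\end{align}
whenever $1\le k<l$ and $\tau_k,\tau_l>0$.
\end{theorem}

By Eq.~\eqref{eq:extra}, a flow sends at a constant rate once it is backlogged, while its service rate can only fall. Every backlog is then a convex function of time.

We first study paths with $B(0)=0$ that are linear on the cells of a grid $0=s_0<\dots<s_m=T$. On each cell, let $v=\max_{j\in\N}d_j/\phi_j$. Nonnegative rates on the cells define a GPS path if and only if the following conditions hold:
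\begin{itemize}
\item[(G1)] The backlogs are nonnegative at the grid points, and $d(\N)\le c$ on each cell.
\item[(G2)] If flow $i$ is saturated, or backlogged at either end of a cell, then $d_i=\phi_iv$ and $d(\N)=c$ on that cell.
\end{itemize}
These conditions are preserved under limits.

At an interior grid point $s$, we mark quantities on the preceding and the following cell by the superscripts $-$ and $+$, and denote the lengths of the two cells by $\tau^-$ and $\tau^+$. We call $s$ \emph{regular} if either $K(s)=\emptyset$, or
\begin{align*}
v^+\le v^-\qquad\text{and}\qquad x_j^+=x_j^-\ \text{ for all }j\in K(s)\,.
\end{align*}

To \emph{shift} a rate $x$ by an amount $e$ at $s$ means to replace $x^-$ by $x^-+e/\tau^-$ and $x^+$ by $x^+-e/\tau^+$. This preserves the integral. A shift is an \emph{averaging step} if it brings the two values strictly closer without reversing their order. The new values are then $(1-\alpha)x^-+\alpha x^+$ and $\beta x^-+(1-\beta)x^+$, where $\alpha,\beta\in(0,1)$ and $\alpha\tau^-=\beta\tau^+$. By convexity, the new rate is majorized by the old one. If $\psi$ is strictly convex where it is finite, and $\int\psi(x)\,dt<\infty$, then this integral strictly decreases.

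\begin{lemma}
\label{lem:step}
Consider a GPS path with $B(0)=0$ that is linear on the cells of a grid. If all interior grid points are regular, then every $B_j$ is nondecreasing. Otherwise, there is a GPS path on the same grid, with the same initial and final backlog, whose inputs result from applying an averaging step to one or more of the input rates.
\end{lemma}

\begin{proof}
Suppose that $s_1,\dots,s_{\ell-1}$ are regular. Then every $B_j$ is nondecreasing on $[0,s_\ell]$. Indeed, on a cell that begins with $B_j=0$ the slope of $B_j$ is nonnegative, and at a regular point with $B_j>0$ the slope $x_j-\phi_jv$ does not decrease. This proves the first claim.

Now let $s$ be the first grid point that is not regular, and let $K=K(s)\ne\emptyset$. By the above, the flows in $\U\setminus K$ have no backlog on $[0,s]$. Therefore
\begin{align}
\label{eq:outside}
x_j^-=d_j^-\le\phi_jv^-\qquad\text{and}\qquad x_j^+\ge d_j^+\qquad\text{for }j\in\U\setminus K\,.
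\end{align}
By (G2), we have $d_j^\pm=\phi_jv^\pm$ for $j\in K\cup\Ov$, and $d^\pm(\N)=c^\pm$.

If $x_j^-\ne x_j^+$ for some $j\in K$, apply a small averaging step to $x_j$ and change nothing else. Among the backlogs at the grid points, only $B_j(s)$ changes, and it remains positive. So (G1) and (G2) still hold.

Otherwise, $v^-<v^+$. Let
\begin{align*}
S:=\{j\in\N\mid d_j^+=\phi_jv^+\}\ \supset\ K\cup\Ov\,.
\end{align*}
For a small $\varepsilon>0$, make the following changes.
\begin{enumerate}
\item For each $j\in S$, shift $d_j$ by $\phi_j\varepsilon$.
\item For each $j\in S\setminus(K\cup\Ov)$, shift $x_j$ by $\phi_j\varepsilon$ as well. This is an averaging step, since $x_j^-\le\phi_jv^-<\phi_jv^+\le x_j^+$ by Eq.~\eqref{eq:outside}.
\item If $c^-<c^+$, shift $c$ by $\phi(S)\varepsilon$. If instead $c^-\ge c^+$, then, because $d^-(S)<d^+(S)$, some $k\notin S$ has $d_k^->d_k^+$. By (G2) and Eq.~\eqref{eq:outside}, this flow has $x_k^\pm=d_k^\pm$. Shift both $x_k$ and $d_k$ by $-\phi(S)\varepsilon$. In either case, an input rate undergoes an averaging step.
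\end{enumerate}
For small $\varepsilon$, all rates remain nonnegative. The third change ensures that $d(\N)=c$ on both cells. Since shifts preserve integrals, the backlogs are unchanged at all grid points other than $s$. At $s$, the backlog of $j\in K$ falls by $\phi_j\varepsilon$ and stays positive, while the others remain zero. This verifies (G1).

On the cell before $s$, condition (G2) concerns the flows in $K\cup\Ov$. Their rate per unit weight is now $v^-+\varepsilon/\tau^-$, and no flow has more. On the cell after $s$, it concerns only flows in $S$. Their rate per unit weight is now $v^+-\varepsilon/\tau^+$. The flows outside $S$ had strictly less than $v^+$, and so remain below the new value for small $\varepsilon$. This verifies (G2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rearr}]
Suppose first that the inputs are piecewise linear. By Lemma~\ref{lem:cont}, the path is linear on the cells of some grid. Consider all GPS paths that are linear on these cells, lead from $0$ to $B(T)$, and have input rates majorized by the given ones. Their rates form a nonempty, closed, and bounded subset of a Euclidean space. Choose an element that minimizes
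\begin{align*}
\int_0^T\Bigl(c(t)^2+\sum_{j\in\U}x_j(t)^2\Bigr)dt\,.
\end{align*}
By Lemma~\ref{lem:step}, all its interior grid points are regular, and its backlogs are nondecreasing. So $K(t)$ increases with $t$, and $z(t)\in P_{K(t)}$ by Eq.~\eqref{eq:rates}.

On each maximal interval where $K(t)$ is constant, replace $z(t)$ by its average. The average lies in the same cone, and the endpoint is unchanged by Lemma~\ref{lem:cones}. Majorization is preserved by Jensen's inequality. Completing the chain with phases of duration zero yields a staircase. It satisfies Eq.~\eqref{eq:extra}, because the grid points were regular and each $v_K$ is linear.

For general inputs, interpolate them linearly on grids whose mesh tends to zero. By Jensen's inequality, the interpolated rates are majorized by the given ones. By Lemma~\ref{lem:cont}, the resulting final backlogs converge to $B(T)$. The first part of the proof provides a staircase for each grid. Majorization with $\psi(x)=[x-R]_+$ shows that Lemma~\ref{lem:compact} applies to these staircases. Their limit has length $T$ and endpoint $B(T)$, and it inherits majorization and Eq.~\eqref{eq:extra}.
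\end{proof}

The \emph{cost} of a GPS path is $\int_0^TI(z(t))\,dt$, or $+\infty$ if its inputs are not absolutely continuous. Since $I$ is a sum of convex functions of the individual rates, Theorem~\ref{thm:rearr} does not increase the cost. This is where independence enters.

\begin{corollary}[Optimal paths]
\label{coro:paths}
Suppose that $I_C$ and each $I_j$ are strictly convex where they are finite. If a GPS path has finite and minimal cost among all GPS paths on $[0,T]$ from $0$ to $b$, then it is a staircase.
\end{corollary}

\begin{proof}
Fix $s<T$ with $K=K(s)\ne\emptyset$, and let $t>s$ be so close to $s$ that $C(s,t)<\min_{j\in K}B_j(s)$. Apply Theorem~\ref{thm:rearr} on $[0,s]$. Apply it again on $[s,t]$, with $\Ov\cup K$ as the set of saturated flows, and replace the arrival rates of the flows in $K$ by their averages over $[s,t]$.

The flows in $K$ remain backlogged on $[s,t]$ by the choice of $t$. The total service on $[s,t]$ is unchanged, as are the total departures of each flow in $\U\setminus K$. The remainder is divided among $K\cup\Ov$ by weight, so $B(t)$ is unchanged. We have obtained a piecewise linear GPS path through $B(s)$ and $B(t)$, without increasing the cost. By optimality and strict convexity, it cannot be improved as in Lemma~\ref{lem:step}. Its backlogs are thus nondecreasing, and $B(s)\le B(t)$ componentwise.

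The same inequality is trivial if $K(s)=\emptyset$. Since it holds for every $s$ and all $t$ slightly larger than $s$, the continuous functions $B_j$ are nondecreasing. Hence $z(t)\in P_{K(t)}$ almost everywhere. Finally, $z$ is almost everywhere constant on each interval where $K(t)$ is constant, since averaging would otherwise lower the cost.
\end{proof}

%%%%%%%%
\section{The rate function}
\label{sec:proof}

To treat the steady state, we show that the link forgets its initial backlog. For the next two lemmas, the load is non-critical and $\Ov$ is the set of overloaded flows. Let $Q=\sum_{j\in\U}B_j$, and let $\bar z=((\rho_j)_{j\in\U},\rho_C)$ be the vector of mean rates. Then $\bar z\in P_\emptyset$, and
\begin{align}
\label{eq:stable}
\frac{\rho(K)}{\phi(K)}<v_K(\bar z)\qquad\text{for all nonempty }K\subset\U\,.
\end{align}
For $\Ov=\emptyset$, this says that $\rho(\N)<\rho_C$. Otherwise $\rho_C=\rho(\U)+\phi(\Ov)f^*$, so $v_K(\bar z)$ is a proper convex combination of $\rho(K)/\phi(K)$ and the larger number $f^*$.

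\begin{lemma}
\label{lem:drift}
There are constants $\delta,\lambda>0$ with the following properties. On every GPS path on $[0,T]$ with $Q(0)\le M$ and cost at most $a$, where $T\ge(M+\lambda a)/\delta$, the total backlog $Q$ vanishes at some time. Moreover, $I\ge\delta/\lambda$ on $P_K$ for all $K\neq\emptyset$.
\end{lemma}

\begin{proof}
For $K\ne\emptyset$, the linear function $g_K(z)=x(K)-\phi(K)v_K(z)$ is negative at $\bar z$ by Eq.~\eqref{eq:stable}. Choose $\delta>0$ and a ball about $\bar z$ on which all $g_K\le-\delta$. Since $I$ is lower semicontinuous and vanishes only at $\bar z$, it is bounded away from zero on the boundary of the ball. By convexity, it exceeds a positive multiple of $|z-\bar z|$ outside the ball. Hence there is a $\lambda$ with
\begin{align*}
g_K(z)\le-\delta+\lambda I(z)\qquad\text{for all $z$ and all $K\ne\emptyset$}\,.
\end{align*}
By Eq.~\eqref{eq:rates}, $\dot Q=g_{K(t)}(z(t))$ at almost every time where $Q>0$. If $Q$ never vanished, integration would give $0<Q(T)\le M-\delta T+\lambda a\le0$. The last claim holds because $g_K\ge0$ on $P_K$.
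\end{proof}

The next lemma concerns the random system. Its proof uses the feasible ordering of \cite{ParGal93}.

\begin{lemma}
\label{lem:apriori}
There are constants $\kappa,\gamma>0$ such that, for all integers $t\ge0$ and all $y\ge0$,
\begin{align}
\label{eq:tight}
\Prob\bigl(Q(t)>y\bigr)&\le\kappa e^{-\gamma y}\,,\\
\label{eq:over}
\Prob\bigl(B_j(s)\le\eta\text{ for some }j\in\Ov\text{ and }s\in[t/2,t]\bigr)&\le\kappa e^{-\gamma t}\,.
\end{align}
\end{lemma}

\begin{proof}
Number the flows in $\U$ as $1,\dots,N$ so that $\rho_j/\phi_j$ is nondecreasing, and let $L_k=\{k,\dots,N\}$. By Eq.~\eqref{eq:stable}, $\delta_k:=\phi_kv_{L_k}(\bar z)-\rho_k>0$. Define $\lambda_k=1+\phi_k+2(k+1)+\sum_{j<k}\lambda_j$, and choose $\varepsilon>0$ with $\lambda_k\varepsilon\le\delta_k$ for all $k$. Set
\begin{align*}
Z:=\max_X\sup_{0\le s\le t}\bigl\{|X(s,t)-\rho_X(t-s)|-\varepsilon(t-s)\bigr\}\ \ge 0\,,
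\end{align*}
where $X$ ranges over the input processes. We claim that
\begin{align}
\label{eq:claim}
B_k(u)\le\lambda_k\bigl(Z+\eta+\varepsilon(t-u)\bigr)\,,\qquad0\le u\le t\,.
\end{align}
Assume this for all $j<k$. Let $s$ be the last time in $[0,u]$ with $B_k(s)\le\eta$, which exists by left-continuity. On $(s,u)$, apply Eq.~\eqref{eq:fair} to the flows in $L_k\cup\Ov$, and use $D_j(s,u)\le A_j(s,u)+B_j(s)$ for $j<k$. Since the link is workconserving,
\begin{align*}
D_k(s,u)\ge\frac{\phi_k}{\phi(L_k\cup\Ov)}\Bigl(C(s,u)-\sum_{j<k}\bigl(A_j(s,u)+B_j(s)\bigr)\Bigr)-\phi_k\eta\,.
\end{align*}
Each increment $X(s,u)$ differs from $\rho_X(u-s)$ by at most $2(Z+\varepsilon(t-s))$. Inserting this and the inductive hypothesis into $B_k(u)\le\eta+A_k(s,u)-D_k(s,u)$ gives
\begin{align*}
B_k(u)\le-\delta_k(u-s)+\lambda_k\bigl(Z+\eta+\varepsilon(t-s)\bigr)\,.
\end{align*}
Eq.~\eqref{eq:claim} follows from the choice of $\varepsilon$.

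By Assumption~\ref{ass:input}, $\Prob(|X(m)-\rho_Xm|>\varepsilon m)$ decays exponentially in the integer $m$. Fix an integer $m_0\ge1$. By stationarity and a union bound, outside an event whose probability is exponentially small in $m_0$, uniformly in $t$, every input satisfies
\begin{align*}
X([t-m_0]_+,t)\le(\rho_X+\varepsilon)m_0\,,\qquad
|X(t-m,t)-\rho_Xm|\le\varepsilon m\quad(m_0\le m\le t)\,.
\end{align*}
Since $X$ is nondecreasing, these bounds imply $Z\le\max_X(\rho_X+\varepsilon)m_0$. Together with Eq.~\eqref{eq:claim} at $u=t$, this proves Eq.~\eqref{eq:tight}.

For Eq.~\eqref{eq:over}, consider the GPS path from the empty state with no saturated flows and all inputs at their mean rates. By Lemma~\ref{lem:cones}, the backlog of $j\in\Ov$ grows at the rate $\rho_j-\phi_jf^*>0$. Rescale time and traffic of the random system by $1/t$. By Lemma~\ref{lem:cont}(a) and (b), there is an $r>0$ such that, for large $t$, the event in Eq.~\eqref{eq:over} cannot occur if the interpolated inputs are within $r$ of their mean paths on $[0,1]$. By Assumption~\ref{ass:input}, the probability of a larger deviation is exponentially small in $t$.
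\end{proof}

In the last step and in the proof below, we use the following fact. If the linear interpolations of nondecreasing functions, on grids whose mesh tends to zero, converge uniformly to a continuous limit, then so do the functions themselves.

\begin{proof}[Proof of Theorem~\ref{thm:LDP}]
We prove part~(b), and then indicate the changes for part~(a).

\smallskip\noindent\emph{Properties of $J$.}
Phase zero does not contribute to the endpoint, so we may take $\tau_0=0$. By Lemma~\ref{lem:drift}, staircases of bounded cost then have bounded length. Since $I$ grows superlinearly, they satisfy the hypothesis of Lemma~\ref{lem:compact}. For a chain $\pi$, let $J_\pi(b)$ be the infimum of the cost over staircases with chain $\pi$ and endpoint $b\in\R^\U$. Lemma~\ref{lem:compact} with $\Psi=I$ shows that this infimum is attained when it is finite, and that $J_\pi$ has compact level sets. The same follows for $J=\min_\pi J_\pi$.

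The function $J_\pi$ is positively homogeneous, with $J_\pi(0)=0$. It is subadditive, because two staircases with the same chain can be merged phase by phase, adding the durations and averaging the rates. A lower semicontinuous function with these properties is the support function of the set $\{\theta\mid\theta\cdot b\le J_\pi(b)\text{ for all }b\}$, see \cite[Sec.~13]{Rockafellar}. This set equals $\Gamma_{K_1}\cap\dots\cap\Gamma_{K_N}$: one inclusion follows by testing with a single phase, and the other by summing over the phases. This proves Eq.~\eqref{eq:dual}.

\smallskip\noindent\emph{Reduction to GPS paths.}
Fix $M\ge0$ and an integer $T\ge1$. Let $W_n$ consist of the increments of $(A_j)_{j\in\U}$ and $C$ on the window $[t_n-nT,t_n]$, interpolated and rescaled to $[0,T]$ as in Assumption~\ref{ass:input}. By stationarity and independence, $W_n$ satisfies the LDP, and its good rate function is the cost $\int_0^TI(z)\,dt$. Let $E_n$ be the event that $Q(t_n-nT)\le Mn$ and all flows in $\Ov$ have backlog above $\eta$ throughout the window. By Lemma~\ref{lem:apriori} and $t_n/n\to\infty$,
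\begin{align}
\label{eq:bad}
\limsup_{n\to\infty}\tfrac1n\log\Prob(E_n^c)\le-\gamma M\qquad\text{for every }T\,.
\end{align}

Let $\W$ be a compact set of continuous inputs. Suppose that an open set $G$ contains the final backlog of every GPS path with inputs in $\W$ and $Q(0)\le M$. Then there is an $r>0$ such that, for large $n$,
\begin{align}
\label{eq:transfer}
E_n\cap\{\operatorname{dist}(W_n,\W)<r\}\ \subset\ \{B_\U(t_n)/n\in G\}\,.
\end{align}
If not, then along a subsequence we could choose outcomes in $E_n$ for which $W_n$ converges to an element of $\W$, while $B_\U(t_n)/n\notin G$. The rescaled scenarios have tolerance $\eta/n$. Lemma~\ref{lem:cont}(b) would yield a GPS path with inputs in $\W$, with $Q(0)\le M$, and with final backlog outside $G$, a contradiction.

\smallskip\noindent\emph{Upper bound.}
Let $F$ be closed. There is nothing to show if $\inf_FJ=0$, so let $0<a<\inf_FJ$. Take $M=a/\gamma$ and $T\ge(M+\lambda a)/\delta$, and let $\W$ be the set of inputs of cost at most $a$. By Lemma~\ref{lem:drift}, a GPS path with inputs in $\W$ and $Q(0)\le M$ has $Q(s)=0$ at some time $s$. Theorem~\ref{thm:rearr} on $[s,T]$ shows that its final backlog $b$ satisfies $J(b)\le a$, and hence $b\notin F$. By Eq.~\eqref{eq:transfer} with $G=F^c$,
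\begin{align*}
\Prob\bigl(B_\U(t_n)/n\in F\bigr)\le\Prob(E_n^c)+\Prob\bigl(\operatorname{dist}(W_n,\W)\ge r\bigr)
\end{align*}
for large $n$. Both terms decay at an exponential rate of at least $a$. Now let $a$ increase to $\inf_FJ$.

\smallskip\noindent\emph{Lower bound.}
Let $G$ be open, and let $b\in G$ with $J(b)<\infty$. Take $M>J(b)/\gamma$. Let $w$ be the input that has the mean rates $\bar z$ for a time of at least $M/\delta$, and then follows an optimal staircase for $b$. We choose the first period so that the total length $T$ is an integer. The cost of $w$ is $J(b)$.

By Lemma~\ref{lem:drift} with $a=0$, every GPS path with input $w$ and $Q(0)\le M$ reaches $Q=0$ during the first period. Since $\bar z\in P_\emptyset$, Lemmas~\ref{lem:cones} and~\ref{lem:cont}(a) show that it stays there until the staircase begins, and ends at $b$. By Eq.~\eqref{eq:transfer} with $\W=\{w\}$,
\begin{align*}
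\Prob\bigl(B_\U(t_n)/n\in G\bigr)\ge\Prob\bigl(\|W_n-w\|_\infty<r\bigr)-\Prob(E_n^c)
\end{align*}
for large $n$. The first term is at least $e^{-nJ(b)+o(n)}$, and the second is negligible in comparison by Eq.~\eqref{eq:bad}.

\smallskip\noindent\emph{Steady state.}
Choose integers $t_n\ge n^2$ such that the laws of $B_\U(t_n)$ and $B^*$ have Prokhorov distance less than $e^{-n^2}$. By Strassen's theorem, they can be coupled so that $\Prob(|B_\U(t_n)-B^*|>1)\le e^{-n^2}$. Thus $B^*/n$ and $B_\U(t_n)/n$ are exponentially equivalent, and satisfy the same LDP \cite[Theorem~4.2.13]{DZ}.

\smallskip\noindent\emph{Finite horizon.}
For part~(a), the staircases have length one, so Lemma~\ref{lem:compact} shows directly that $J^{\rm fin}$ is good and that the minimum is attained. Take $\Ov=\emptyset$, $T=1$, $t_n=n$, and $M=0$. Then $E_n$ always occurs, and Eq.~\eqref{eq:transfer} holds without any condition on the load. The upper bound follows as above from Theorem~\ref{thm:rearr} on $[0,1]$. For the lower bound, let $w$ be an optimal staircase of length one.
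\end{proof}

%%%%%%%%
\section{Overflow probabilities}
\label{sec:overflow}

Many overflow events have the form $h(B^*)>n$ for a homogeneous function $h$. Given thresholds $q_j>0$, the function $h(b)=\min_{j\in L}b_j/q_j$ describes the simultaneous overflow of a group $L$ of flows, and $h(b)=\max_{j\in L}b_j/q_j$ the overflow of at least one of them. A buffer shared by the group corresponds to $h(b)=\sum_{j\in L}b_j$.

\begin{corollary}[Overflow]
\label{coro:overflow}
Under the assumptions of Theorem~\ref{thm:LDP}(b), let $h:[0,\infty)^\U\to\R$ be continuous and positively homogeneous of degree one. Then
\begin{align*}
\lim_{n\to\infty}\tfrac1n\log\Prob\bigl(h(B^*)>n\bigr)=-\alpha\,,\qquad\alpha:=\inf\{J(b)\mid h(b)\ge1\}\,.
\end{align*}
If $h$ is also convex, then a single phase suffices:
\begin{align}
\label{eq:onephase}
\alpha=\inf\Bigl\{\frac{I(z)}{h(\bar y(z))}\ \Big\vert\ h(\bar y(z))>0\Bigr\}\,.
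\end{align}
\end{corollary}

\begin{proof}
Since $J$ and $h$ are homogeneous, $J$ has the same infimum over the open set $\{h>1\}$ and the closed set $\{h\ge1\}$. This gives the limit. Let $\alpha'$ be the right hand side of Eq.~\eqref{eq:onephase}. A single phase with rates $z$ and duration $1/h(\bar y(z))$ shows that $\alpha\le\alpha'$. Conversely, a convex homogeneous function is subadditive. A staircase whose endpoint has $h\ge1$ therefore satisfies $\sum_k\tau_k[h(\bar y(z^k))]_+\ge1$, and its cost is at least $\alpha'$.
\end{proof}

For $h(b)=b_i$, Eq.~\eqref{eq:onephase} gives the per-flow decay rate that is bounded from both sides in \cite{Zhang98}. For $h(b)=\theta\cdot b$, it locates the domain of the joint moment generating function. With $\Gamma=\bigcap_K\Gamma_K$, the expectation $\mathbb{E}\,e^{\theta\cdot B^*}$ is finite if $\theta\in r\Gamma$ for some $0<r<1$, and infinite if $\theta\notin\Gamma$.

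The first of the following examples shows that the joint rate function itself has no description by a single phase, or by any number of phases that is bounded independently of $N$.

\smallskip\noindent{\bf Example 1} (Many phases).
Take $N$ flows with unit weights and constant rates $\rho_1>\dots>\rho_N>0$, and set $\rho_{N+1}=0$. In unit time slots, let the service rate be i.i.d., taking each of the values $0$ and $R$ with positive probability, with mean above $\rho(\N)$. Then $I(z)$ is finite exactly when $x=\rho$ and $0\le c\le R$. For $k=1,\dots,N$, the choice $c=\sum_j\min\{\rho_j,\rho_{k+1}\}$ gives a rate vector in $P_{\{1,\dots,k\}}$ with unmet demands $[\rho_j-\rho_{k+1}]_+$. These $N$ vectors of unmet demands are linearly independent, so $J$ is finite on a cone with nonempty interior. On the other hand, a phase of finite cost has only two free parameters, $\tau$ and $c$, and its contribution to the endpoint is a locally Lipschitz function of them. The endpoints that can be reached with fewer than $N/2$ such phases thus form a null set. Almost every point of the cone requires at least $N/2$ phases.

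\smallskip\noindent{\bf Example 2} (Dependent flows).
Take two flows with equal weights at a GPS link of rate $2$. In unit time slots, let the pair of arrival rates be i.i.d.\ and uniform on $\{(0,0),(3,0),(0,3/2)\}$. The link is stable. The joint rate function of the arrivals is finite only on the triangle $x_1+2x_2\le3$. There, $\bar y_2=0$, since either $x_2\le1$ or $x_1+x_2<2$. So no staircase of finite cost creates a backlog for flow~2. However, $n$ slots with rates $(3,0)$ leave flow~1 with a backlog of at least $n$. If they are followed by $n$ slots with rates $(0,3/2)$, then flow~2 is served at rate $1$ during these slots. Hence $\Prob(B_2^*\ge n/2)\ge9^{-n}$, and Eq.~\eqref{eq:J} fails if $I$ is replaced by the joint rate function of dependent inputs.

%%%%%%%%
\section{Conclusions}
\label{sec:concl}

For independent light-tailed inputs, we have determined the joint large deviations of the backlogs at a GPS link with any number of flows. The result holds over a finite horizon at every load, and in steady state for the underloaded flows at every non-critical load. It is never cheaper to fill a queue and drain it again, and so the optimal control problem reduces to at most $N$ max-min fair allocations with unmet demand. Our results are on the logarithmic scale, and do not identify prefactors. We also leave open whether the best of the $N!$ chains in Eq.~\eqref{eq:dual} can be found efficiently, and whether a similar reduction exists for hierarchical schedulers.

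\end{document}
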